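# Sharp Lower Bounds for Saddle-Point Search by Deterministic Iterative Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative minimization formulation of Gao, Leng and Zhou finds a saddle point through minimization subproblems whose objectives are linear in the energy. This paper proves worst-case lower bounds for deterministic schemes of this kind. The subproblems may be adaptive, nonconvex, constrained and of any dimension. They are solved exactly and globally, and only the number of energy or curvature terms in their objectives is charged.

For quadratic energies of index $m$ in dimension $d\ge 3m+2$, exactly $m+1$ terms are needed to find the saddle. The same number per iteration is necessary and sufficient for a memoryless iteration to satisfy a uniform quadratic convergence estimate. If the eigenvalues lie in $[-\kappa_-,-1]\cup[1,\kappa_+]$ and $\kappa=\min(\kappa_-,\kappa_+)\ge2$, then relative accuracy $\varepsilon\le 1/3$ on these quadratics costs $\Theta(\min\{m,\kappa\log(1/\varepsilon)\})$ terms. For unrestricted index and dimension we determine the optimal convergence factor per term. On $[-\kappa,-1]\cup[1,\kappa]$ it equals the factor that Chebyshev iteration attains per force evaluation.

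**Keywords**: saddle point, iterative minimization, Morse index, lower bound, rational Krylov space

**Mathematics Subject Classification (2020)** Primary 65K05, Secondary 65F10, 68Q17

## 1. Introduction

Saddle points of an energy function describe the transitions between its metastable states. They are harder to compute than local minima, because the energy itself cannot serve as an objective. The dimer method [9], the gentlest ascent dynamics [4] and their high-index extensions [18] deal with this by reversing the force along the lowest eigenvectors of the Hessian.

Gao, Leng and Zhou [5] reverse the sign of the energy instead. Their iterative minimization formulation (IMF) alternates between two minimization problems. The rotation step finds the lowest eigenvectors. The translation step minimizes a signed sum of energy values at projected points. With exact solvers the iteration converges quadratically, and on a quadratic energy it terminates in one step. Later work added inexact solvers [6] and proximal penalties [7]. A recent method of Du and Shi [3] also converges quadratically at index $m$, by computing $m$ eigenvectors and minimizing a cubic model.

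The formulation leaves much freedom in the objective. One could sample the energy at other points, couple several copies of the system, impose constraints, or adapt the objective to the whole history. A minimum of a quadratic energy is found by one minimization with a single energy term. We ask whether a better design could find a saddle almost as cheaply, without a cost that grows with the index.

We show that no deterministic design can. Consider quadratic energies, and charge one unit for each energy or curvature term in an objective. The minimization itself is free.

* In dimension $d\ge3m+2$, finding an index-$m$ saddle exactly costs $m+1$ in the worst case (Theorem 4). Thus the $m$ rotations and one translation of the IMF are optimal. A memoryless iteration of smaller cost has no uniform superlinear estimate (Corollary 5).
* In the same dimensions, with eigenvalues in $[-\kappa_-,-1]\cup[1,\kappa_+]$ and $\kappa=\min(\kappa_-,\kappa_+)\ge2$, the cost of accuracy $\varepsilon\le1/3$ is $\min\{m,\kappa\log(1/\varepsilon)\}$ up to absolute constants (Theorem 4).
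* When index and dimension are unrestricted and the eigenvalues lie in a given finite union of intervals, the best convergence factor is given by a Green's function. Proximal steps with polynomial acceleration approach it (Theorem 3).

Existing lower bounds concern more restricted operations. Nemirovsky and Yudin [13, 14] proved the essential optimality of Krylov methods when the matrix is accessed through products with vectors. Their technique of rotating the unexplored directions has been extended to proximal maps of the summands of a finite sum [17] and of the separate blocks of a bilinear saddle problem [19]. Levitt and Ortner [11] found obstructions to the global convergence of the dimer method and the gentlest ascent dynamics. These results do not cover an arbitrary minimization subproblem, whose solution can depend on the entire Hessian.

We also rotate the unexplored directions. The new step is to choose the rotation that makes the optimal value of the subproblem as small as possible. The optimality conditions for this rotation force the revealed information into a rational Krylov space [16] whose poles are real and do not lie strictly between the extreme eigenvalues. Reaching the saddle would require a pole at zero. The rates then follow from classical potential theory, as used for matrix iterations in [2, 8].

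Section 2 reviews the IMF. Section 3 defines the class of schemes and finds the optimal convergence factor. Section 4 treats a prescribed index, and Section 5 treats smooth energies whose Hessians are supplied for free. Examples are in Section 6 and concluding remarks in Section 7.

## 2. Review of the iterative minimization formulation (IMF)

Let $V$ be an energy on $\mathbb R^d$. A saddle of index $m$ is a nondegenerate critical point at which the Hessian has exactly $m$ negative eigenvalues. At the current point $x$, the rotation step solves

$$
\lambda_i=\min\{u^{\mathsf T}\nabla^2V(x)u:\ \|u\|=1,\ u\perp v_1,\dots,v_{i-1}\},\qquad i=1,\dots,m, \tag{1}
$$

with minimizers $v_i$. Put $\Pi=\sum_i v_iv_i^{\mathsf T}$. In the version of [5] that groups the $m$ directions together, the translation step minimizes

$$
(1-\alpha)V(y)+\alpha V\big(y-\Pi(y-x)\big)-\beta V\big(x+\Pi(y-x)\big) \tag{2}
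$$

over $y$ near $x$, where $\alpha+\beta>1$.

Take $(\alpha,\beta)=(0,2)$ and replace the last term by its second-order Taylor polynomial at $x$. Up to a constant, (2) becomes

$$
V(y)-\sum_{i=1}^m\Big[2\big(v_i^{\mathsf T}\nabla V(x)\big)\big(v_i^{\mathsf T}(y-x)\big)+\lambda_i\big(v_i^{\mathsf T}(y-x)\big)^2\Big]. \tag{3}
$$

For quadratic $V$ this replacement changes nothing. The sum in (3) is a known function once (1) has been solved. So, given $\nabla V(x)$, one iteration consists of $m+1$ subproblems, each of which refers to the energy only once.

## 3. The lower bound for iterative minimization

### 3.1. The class of schemes

A *subproblem of cost* $J\ge1$ is a problem

$$
\min_{z\in Z}L(z),\qquad L(z)=R(z)+\sum_{j=1}^J T_j(z), \tag{4}
$$

in which each $T_j$ is an *energy term* or a *curvature term*:

$$
c_j(z)\,V(\psi_j(z))\qquad\text{or}\qquad c_j(z)\,u_j(z)^{\mathsf T}\nabla^2V(\psi_j(z))\,u_j(z).
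$$

Here $Z$ is any nonempty compact subset of any Euclidean space, and $R,c_j,\psi_j,u_j$ are any continuous maps. A *correct answer* consists of a global minimizer and the minimum value. An unconstrained problem whose minimizers have an a priori bound is covered by taking $Z$ to be a large ball.

A *scheme of cost* $n$ is given an initial point, which we take as the origin, together with $V(0)$ and $\nabla V(0)$. It poses subproblems of total cost at most $n$ and then outputs a point $\hat x$. Each subproblem, and the output, is an arbitrary deterministic function of the initial data and the previous answers. Problems (1)–(3) are of this form, also with trust regions or the penalties of [7]. So is the cubic model of [3] with exact eigenvectors.

Let $E\subset\mathbb R\setminus\{0\}$ be a finite union of compact intervals of positive length, with

$$
\ell_-=\min E<0<\ell_+=\max E,\qquad \Gamma=[1/\ell_-,\,1/\ell_+].
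$$

We consider the energies

$$
V(x)=\tfrac12x^{\mathsf T}Hx-b^{\mathsf T}x,\qquad x^*=H^{-1}b, \tag{5}
$$

where $b\neq0$ and $H$ is symmetric with spectrum in $E$. The vector $b=-\nabla V(0)$ is known to the scheme.

The worst-case error of a scheme is the supremum of $\|\hat x-x^*\|/\|x^*\|$ over all energies (5) of index $m$ on $\mathbb R^d$ and all correct answers. Let $e_n(E;m,d)$ be its infimum over schemes of cost $n$, and put $e_n(E)=\sup_{m,d}e_n(E;m,d)$.

On the energies (5), the objective (4) has the form

$$
L(z)=\tilde R(z)+\operatorname{tr}\big(C(z)H\big),\qquad C(z)=C(z)^{\mathsf T},\quad \operatorname{rank}C(z)\le J, \tag{6}
$$

where $\tilde R$ and $C$ are continuous and independent of $H$. The lower bounds use only (6). Force evaluations are included at cost 2, since $\nabla V(w)$ minimizes $\|z\|^2-V(w+z)+V(w-z)$.

### 3.2. The information in one subproblem

For a subspace $S$, let $O(S)$ be the group of orthogonal matrices that fix every vector of $S$. The following lemma is the key step. Its first-order condition is the usual commutator relation on an isospectral orbit [1]. For $J=1$ its conclusion resembles the optimality condition for a trust-region step [12].

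**Lemma 1.** *Let $H$ and $C$ be symmetric, with $\operatorname{rank}C\le J$. Assume that $F_\tau=\ker(H-\tau I)\cap S^\perp$ has dimension at least $J$ for both $\tau=\ell_-$ and $\tau=\ell_+$, and that*

$$
\operatorname{tr}(CUHU^{\mathsf T})\ge\operatorname{tr}(CH)\qquad\text{for all }U\in O(S). \tag{7}
$$

*Then there are $0\le j\le J$, vectors $y_1,\dots,y_j\in S^\perp$ and numbers $a_1,\dots,a_j\in\Gamma$ such that:*

(i) *$(I-a_iH)y_i\in S+HS$ for each $i$;*

(ii) *equality holds in (7) for all $U\in O(S+\operatorname{span}\{y_1,\dots,y_j\})$.*

*Proof.* Let $P$ be the orthogonal projector onto $S^\perp$, and put

$$
D_\tau=PC(\tau I-H)P,\qquad C_1=PCP,
$$

so that $D_\tau=D_0+\tau C_1$. For $v,w\in S^\perp$ let $X=vw^{\mathsf T}-wv^{\mathsf T}$. Then $e^{tX}\in O(S)$, so $f(t)=\operatorname{tr}(Ce^{tX}He^{-tX})$ is minimal at $t=0$. The identity

$$
0=f'(0)=2\,(v^{\mathsf T}CHw-w^{\mathsf T}CHv)
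$$

shows that every $D_\tau$ is symmetric.

We claim that $D_\tau\succeq0$ for $\tau=\ell_\pm$. Note that $D_\tau$ vanishes on $F_\tau$. There are two cases.

Suppose that $Cw=0$ for some unit vector $w\in F_\tau$. Take $v\in S^\perp$ with $v\perp w$. Then $CX=Cvw^{\mathsf T}$ and $w^{\mathsf T}X=-v^{\mathsf T}$. Hence $CX^2=-Cvv^{\mathsf T}$ and $CXHX=-\tau Cvv^{\mathsf T}$, and

$$
0\le f''(0)=\operatorname{tr}\big(C(X^2H-2XHX+HX^2)\big)=2\,v^{\mathsf T}D_\tau v .
$$

Since $D_\tau$ also vanishes on $w$ and on $S$, it is positive semidefinite.

Otherwise $C$ is injective on $F_\tau$. As $\dim F_\tau\ge\operatorname{rank}C$, we have $CF_\tau=\operatorname{range}C$. For $w\in F_\tau$, symmetry gives

$$
0=w^{\mathsf T}D_\tau=(Cw)^{\mathsf T}(\tau I-H)P .
$$

Therefore $C(\tau I-H)P=0$ and $D_\tau=0$. The claim follows.

Because $\ell_-<0<\ell_+$, the matrix $D_0$ is a convex combination of $D_{\ell_-}$ and $D_{\ell_+}$ with positive weights. So $D_0\succeq0$, and its kernel is contained in the kernels of $D_{\ell_\pm}$ and hence of $C_1$. Let $N=\operatorname{range}D_0\subset S^\perp$ and $j=\dim N\le J$. Simultaneous diagonalization on $N$ gives a basis $y_1,\dots,y_j$ of $N$ and real numbers $a_i$ with

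$$
D_0=\sum_i y_iy_i^{\mathsf T},\qquad C_1=-\sum_i a_i\,y_iy_i^{\mathsf T}.
$$

The conditions $D_{\ell_\pm}\succeq0$ say that $1-a_i\ell_\pm\ge0$, that is, $a_i\in\Gamma$. Moreover,

$$
D_0=D_0^{\mathsf T}=-PHC_1-G,\qquad G=PH(I-P)CP. \tag{8}
$$

*Part (i).* Let $\xi_1,\dots,\xi_j$ be the basis of $N$ dual to $y_1,\dots,y_j$. Applying (8) to $\xi_i$ gives

$$
P\big[(I-a_iH)y_i+H(I-P)C\xi_i\big]=0 .
$$

The bracket lies in $S$, and its second term lies in $HS$.

*Part (ii).* By (8), $G$ vanishes on $N^\perp$. Let $U\in O(S+N)$. Then $U^{\mathsf T}C_1U=C_1$ and $U-I=P(U-I)P$, and the range of $U-I$ lies in $N^\perp$. The matrix $U^{\mathsf T}CU-C$ is thus the sum of $(I-P)CP(U-I)$ and its transpose. Consequently,

$$
\operatorname{tr}(CUHU^{\mathsf T})-\operatorname{tr}(CH)=2\operatorname{tr}\big(G(U-I)\big)=0. \qquad\square
$$

### 3.3. Reduction to rational approximation

Let $\mathcal P_k$ denote the real polynomials of degree at most $k$, and let

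$$
\mathcal Q_k=\Big\{\prod_{i=1}^k(1-a_i\lambda):\ a_i\in\Gamma\Big\}.
$$

Every $Q\in\mathcal Q_k$ is positive on $(\ell_-,\ell_+)$. For a probability measure $\nu$ on $E\setminus\{\ell_-,\ell_+\}$ define

$$
\Delta_n(\nu)=\inf\big\{\|W/Q\|_{L^2(\nu)}:\ W\in\mathcal P_{n+1},\ W(0)=1,\ Q\in\mathcal Q_n\big\}.
$$

**Proposition 2.** *Let $\nu$ have finitely many distinct atoms $t_i\in E\setminus\{\ell_-,\ell_+\}$, with masses $\nu_i$ summing to one, and let $r>0$. Let $H_0$ be diagonal, with the entries $t_i$ followed by at least $n$ copies of $\ell_-$ and at least $n$ copies of $\ell_+$. Put*

$$
b=rH_0\,(\sqrt{\nu_1},\sqrt{\nu_2},\dots,0,\dots,0)^{\mathsf T}.
$$

*For every scheme of cost $n$ there are an orthogonal $U$ with $Ub=b$, and correct answers for the energy (5) with $H=UH_0U^{\mathsf T}$, such that $\|x^*\|=r$ and $\|\hat x-x^*\|\ge r\Delta_n(\nu)$.*

*Proof.* Let $n_k$ be the total cost of the first $k$ subproblems. We construct the answers together with matrices $H_k$ and subspaces $S_k$ having three properties.

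(A) $H_k=UH_0U^{\mathsf T}$ for some orthogonal $U$ fixing $b$. Also $b\in S_k$ and $\dim S_k\le n_k+1$.

(B) The first $k$ answers are correct for $UH_kU^{\mathsf T}$, for every $U\in O(S_k)$.

(C) $Q_k(H_k)S_k\subset\{p(H_k)b:\ p\in\mathcal P_{n_k}\}$ for some $Q_k\in\mathcal Q_{n_k}$.

They hold for $k=0$ with $S_0=\operatorname{span}\{b\}$. They are preserved if $H_k$ is conjugated by an element of $O(S_k)$.

Let the next subproblem be (6), with cost $J\le n-n_k$. By compactness, we can choose $(z,U)\in Z\times O(S_k)$ to minimize

$$
\tilde R(z)+\operatorname{tr}\big(C(z)\,UH_kU^{\mathsf T}\big) \tag{9}
$$

jointly in both variables. Answer with $z$ and this minimum value, and put $H_{k+1}=UH_kU^{\mathsf T}$.

The triple $H_{k+1},C(z),S_k$ satisfies (7). The eigenspaces of $H_{k+1}$ for $\ell_\pm$ have dimension at least $n$ and are orthogonal to $b$. By (A), each meets $S_k^\perp$ in dimension at least $n-n_k\ge J$. So Lemma 1 applies, and we set

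$$
S_{k+1}=S_k+\operatorname{span}\{y_1,\dots,y_j\},\qquad Q_{k+1}=Q_k\prod_{i=1}^j(1-a_i\lambda).
$$

Property (A) is clear. For (B), take $U'\in O(S_{k+1})$. By Lemma 1(ii), the objective for $U'H_{k+1}U'^{\mathsf T}$ takes the joint minimum of (9) at $z$. It cannot take a smaller value anywhere on $Z$, because $U'U\in O(S_k)$. The new answer is therefore correct, and the earlier ones remain correct.

For (C), note that $Q_{k+1}\in\mathcal Q_{n_k+J}$ since $0\in\Gamma$. By Lemma 1(i) and the previous (C),

$$
Q_k(H_{k+1})(I-a_iH_{k+1})y_i=p(H_{k+1})b\qquad\text{for some }p\in\mathcal P_{n_k+1}.
$$

The other $j-1$ new factors raise the degree to at most $n_k+j$. The same degree bound holds for $Q_{k+1}(H_{k+1})S_k$. This completes the induction.

Let $H,S,Q$ be the final objects, and let $P$ project orthogonally onto $S^\perp$. The reflection $I-2P$ belongs to $O(S)$. By (B), the same answers are correct for two energies whose saddles are $x^*$ and $(I-2P)x^*$. For one of them the error is at least $\|Px^*\|=\operatorname{dist}(x^*,S)$.

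Finally, let $y\in S$. By (C), $Q(H)y=p(H)Hx^*$ with $p\in\mathcal P_n$. Hence

$$
Q(H)(x^*-y)=W(H)x^*,\qquad W=Q-\lambda p\in\mathcal P_{n+1},\quad W(0)=1 .
$$

Taking components along the eigenvectors for the $t_i$ gives $\|x^*-y\|\ge r\|W/Q\|_{L^2(\nu)}$. $\square$

**Remark.** The proof does not depend on unfavorable tie-breaking. If $z$ is chosen lexicographically least among the joint minimizers of (9), it is also the lexicographically least minimizer for the final energy.

### 3.4. The optimal convergence factor

Let $K=\{1/\lambda:\lambda\in E\}$. We use the following standard facts about a finite union of intervals [2, 15]. The equilibrium measure $\mu$ of $K$ is a probability measure on $K$ without atoms. The Green's function with pole at infinity,

$$
g_K(a)=\int\log|\sigma-a|\,d\mu(\sigma)-\log\operatorname{cap}K,
$$

is continuous on $\mathbb C$, zero on $K$ and positive elsewhere. Green's functions are symmetric in their two arguments and invariant under Möbius maps. For any such set $K'$ not containing $0$,

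$$
\lim_{n\to\infty}\Big(\min_{p\in\mathcal P_n,\ p(0)=1}\ \max_{K'}|p|\Big)^{1/n}=e^{-g_{K'}(0)}. \tag{10}
$$

Write $g=g_K$ and define

$$
\rho(E)=\exp\Big(-\max_{a\in\Gamma}g(a)\Big)\in(0,1).
$$

**Theorem 3.** *For the deterministic schemes and quadratic energies of Section 3.1, the following statements hold.*

(i) *$e_n(E)\ge\rho(E)^{n+1}$ for every $n$.*

(ii) *$\lim_{n\to\infty}e_n(E)^{1/n}=\rho(E)$. Strongly convex subproblems with one energy term suffice to approach this limit.*

*Proof.*

*Part (i).* Let $\omega$ be the image of $\mu$ under $\sigma\mapsto1/\sigma$. For every $a\in\mathbb C$,

$$
\int\log|1-a\lambda|\,d\omega(\lambda)=g(a)-g(0). \tag{11}
$$

A polynomial $W\in\mathcal P_{n+1}$ with $W(0)=1$ is a product of $n+1$ factors $1-w_i\lambda$ with $w_i\in\mathbb C$. For $Q\in\mathcal Q_n$, Jensen's inequality and (11) give

$$
\|W/Q\|_{L^2(\omega)}\ge\exp\Big(\sum_{i=1}^{n+1}g(w_i)-g(0)-\sum_{i=1}^ng(a_i)\Big)\ge\rho(E)^{n+1}. \tag{12}
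$$

Choose finitely supported probability measures $\nu^{(k)}$ on $E\setminus\{\ell_\pm\}$ converging weakly to $\omega$. Since $\Delta_n\le1$, we may assume that $\Delta_n(\nu^{(k)})$ has a limit $c$. Pick admissible $W_k,Q_k$ with $\|W_k/Q_k\|_{L^2(\nu^{(k)})}\to c$.

The set $\mathcal Q_n$ is compact, so the norms $\|W_k\|_{L^2(\nu^{(k)})}$ are bounded. The Gram matrices of $1,\lambda,\dots,\lambda^{n+1}$ for $\nu^{(k)}$ converge to the positive definite Gram matrix for $\omega$. Hence the coefficients of $W_k$ are bounded. Along a subsequence, $W_k\to W$ and $Q_k\to Q$, and the limits are admissible. For every $\delta>0$,

$$
\int\frac{W^2}{Q^2+\delta}\,d\omega=\lim_k\int\frac{W_k^2}{Q_k^2+\delta}\,d\nu^{(k)}\le c^2 .
$$

Letting $\delta\to0$ and using (12), we get $c\ge\rho(E)^{n+1}$. Proposition 2 gives $e_n(E)\ge c$.

*Part (ii).* Fix $a\ne0$ in the interior of $\Gamma$. For a known vector $w$, the objective

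$$
\tfrac12\|y\|^2-w^{\mathsf T}y-a\big(V(y)+b^{\mathsf T}y\big)
$$

has cost one and is strongly convex. Its minimizer is $(I-aH)^{-1}w$, whose norm is bounded in terms of $a$, $E$ and $w$. Put $T=H(I-aH)^{-1}$. Then

$$
Tx^*=(I-aH)^{-1}b,\qquad Tw=a^{-1}\big((I-aH)^{-1}w-w\big).
$$

So $n$ subproblems produce $Tx^*,\dots,T^nx^*$. For any $p\in\mathcal P_n$ with $p(0)=1$, the scheme can output $x^*-p(T)x^*$. The spectrum of $T$ lies in $K_a=\{1/(\sigma-a):\sigma\in K\}$, and thus

$$
e_n(E)\le\min_{p\in\mathcal P_n,\ p(0)=1}\ \max_{K_a}|p|. \tag{13}
$$

The map $\sigma\mapsto1/(\sigma-a)$ sends $\infty$ to $0$ and $a$ to $\infty$, so $g_{K_a}(0)=g(a)$. By (10), $\limsup e_n(E)^{1/n}\le e^{-g(a)}$. Since $g$ is continuous, the infimum of this bound over $a$ is $\rho(E)$. Part (i) gives the matching lower limit. $\square$

## 4. Saddles of a prescribed index

In this section

$$
E=[-\kappa_-,-1]\cup[1,\kappa_+],\qquad \kappa=\min(\kappa_-,\kappa_+)\ge2,\qquad m\ge1,\qquad d\ge3m+2. \tag{14}
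$$

For the symmetric set $E_\kappa=[-\kappa,-1]\cup[1,\kappa]$, the Green's function is $g(a)=\frac12g_{[\kappa^{-2},1]}(a^2)$. It is largest on $\Gamma$ at $a=0$, and

$$
e^{-2g(0)}=\frac{\kappa-1}{\kappa+1}. \tag{15}
$$

**Theorem 4.** *Assume (14). Then:*

(i) *$e_n(E;m,d)=0$ if and only if $n\ge m+1$.*

(ii) *If $2n+1\le m$, then $e_n(E;m,d)\ge\big(\frac{\kappa-1}{\kappa+1}\big)^{n+1/2}$.*

(iii) *For every $n$, $e_n(E;m,d)\le e_n(E)\le2\big(\frac{\kappa}{\kappa+1}\big)^{\lfloor n/2\rfloor}$.*

(iv) *For $0<\varepsilon\le1/3$, the least $n$ with $e_n(E;m,d)\le\varepsilon$ satisfies*

$$
\tfrac15\min\{m,\kappa\log(1/\varepsilon)\}\le n\le7\min\{m,\kappa\log(1/\varepsilon)\}.
$$

*Proof.*

*Part (i).* Solve (1) and (3) at $x=0$, at total cost $m+1$. The function (3) is

$$
\tfrac12y^{\mathsf T}(I-2\Pi)Hy-y^{\mathsf T}(I-2\Pi)b .
$$

It is strongly convex, and its minimizer $x^*$ lies in the ball of radius $\|b\|$.

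Conversely, it suffices to treat $n=m$. Let $\nu$ be uniform on $m+2$ points of $(1,\kappa_+)$. In Proposition 2 take $m$ copies of $-\kappa_-$ and $d-2m-2\ge m$ copies of $\kappa_+$. The index is then $m$. The $L^2(\nu)$ norm is a norm on $\mathcal P_{m+1}$, so it has a positive lower bound on $\{W:W(0)=1\}$. The members of $\mathcal Q_m$ are uniformly bounded on $E$. Hence $\Delta_m(\nu)>0$.

*Part (ii).* Since $E_\kappa\subset E$, we may replace $E$ by $E_\kappa$. The measure $\omega$ is then symmetric. Consider the Gauss quadrature rule with $n+1$ nodes for the image of $\omega$ under $\lambda\mapsto\lambda^2$. It has positive weights and nodes in $(1,\kappa^2)$, and it is exact to degree $2n+1$. Split each weight equally between the two square roots of its node. The resulting measure $\nu$ agrees with $\omega$ on $\mathcal P_{4n+2}$.

Given admissible $W$ and $Q$, put $p(\lambda)=W(\lambda)Q(-\lambda)$. Then $p\in\mathcal P_{2n+1}$ and $p(0)=1$. On the support of $\nu$,

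$$
0<Q(\lambda)Q(-\lambda)=\prod_i(1-a_i^2\lambda^2)\le1,
$$

so $|W/Q|\ge|p|$ there. By Jensen's inequality and (11),

$$
\|W/Q\|_{L^2(\nu)}\ge\|p\|_{L^2(\nu)}=\|p\|_{L^2(\omega)}\ge e^{-(2n+1)g(0)}.
$$

Apply Proposition 2 with $m-n-1\ge n$ copies of $-\kappa$ and $d-m-n-1\ge n$ copies of $\kappa$. The index is $m$, and (15) gives the bound.

*Part (iii).* Replacing $V$ by $-V$ if necessary, assume $\kappa=\kappa_-$. Take $a=-1/(2\kappa)$ in (13). On $K$ we have $\frac1{2\kappa}\le|\sigma-a|\le1+\frac1{2\kappa}$. So the squares of the points of $K_a$ lie in a positive interval whose endpoints have ratio $(2\kappa+1)^2$. The normalized Chebyshev polynomial of degree $\lfloor n/2\rfloor$ for that interval, evaluated at the squared variable, gives the bound.

*Part (iv).* Put $\Lambda=\kappa\log(1/\varepsilon)\ge2$. By (i) and (iii), $n\le m+1\le 2m$ and $n\le2\lceil(\kappa+1)\log(2/\varepsilon)\rceil\le7\Lambda$.

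For the lower bound, either $n\ge m/2$ or (ii) applies. In the second case, the inequality $\log\frac{\kappa+1}{\kappa-1}\le2.2/\kappa$ gives $n\ge\Lambda/2.2-1/2\ge\Lambda/5$. $\square$

We now return to local convergence on general energies. Fix $M>0$. Let $\mathcal C$ be the class of $C^2$ energies with $M$-Lipschitz Hessian that have an index-$m$ saddle $x^*$ with Hessian spectrum in $E$. A *memoryless iteration of cost* $n$ computes $\Phi(x)$ by a scheme of cost $n$ with initial point $x$.

**Corollary 5.** *Assume (14).*

(i) *There is a memoryless iteration of cost $m+1$ such that $\|\Phi(x)-x^*\|\le2M\|x-x^*\|^2$ for all $V\in\mathcal C$ and all $x$ with $\|x-x^*\|\le1/(4M)$.*

(ii) *There is $c=c(E,m)>0$ with the following property. For every memoryless iteration of cost at most $m$, every $x$ and every $r>0$, there are $V\in\mathcal C$ and correct answers with $\|x-x^*\|=r$ and $\|\Phi(x)-x^*\|\ge cr$.*

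*Proof.*

*Part (i).* This is a variant of the convergence result in [5]. Solve (1), and let $\Phi(x)$ minimize the function $L$ in (3) over the ball $\|y-x\|\le1/(4M)$, which contains $x^*$. The matrix $\nabla^2V(x)$ has index $m$ and eigenvalues of modulus at least $3/4$. On the ball, therefore,

$$
\nabla^2L(y)=(I-2\Pi)\nabla^2V(x)+\nabla^2V(y)-\nabla^2V(x)\succeq\tfrac12I .
$$

Moreover,

$$
\nabla L(x^*)=-2\Pi\big(\nabla V(x)+\nabla^2V(x)(x^*-x)\big)
$$

has norm at most $M\|x-x^*\|^2$. Strong convexity gives $\|\Phi(x)-x^*\|\le2\|\nabla L(x^*)\|$.

*Part (ii).* Translate $x$ to the origin and use Proposition 2 as in the proof of Theorem 4(i), with $c=\Delta_m(\nu)$. The resulting quadratic energy belongs to $\mathcal C$. $\square$

## 5. Schemes with free Hessians

On a quadratic energy, a free rotation step would leave only one unit of cost. This advantage disappears for smooth energies when no bound on the third derivatives is imposed. We use the known device of making derivative information useless near the query points; see [14] and, for a recent instance, [10].

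Consider the following variant of the model. A deterministic scheme may request the exact matrix $\nabla^2V$ at finitely many adaptively chosen points, free of charge. Its subproblems contain energy terms only. For each subproblem it chooses a tolerance $\delta>0$, as small as it likes. It receives a point $z\in Z$ with $L(z)\le\min L+\delta$ and a number within $\delta$ of $\min L$. Whatever the answers, it stops after finitely many requests, of total cost at most $n$. For example, $k$ iterations of (2) over bounded regions, with exact eigenvectors, cost $3k$.

**Theorem 6.** *Let $\kappa\ge2$, $m\ge2n+1$, $d\ge3m+2$ and $0<\eta<1$. For every such scheme there is $V\in C^\infty(\mathbb R^d)$ with the following properties.*

(i) *At every point, $\nabla^2V$ has index $m$ and eigenvalues of modulus in $[1-\eta,\kappa+\eta]$. The energy has exactly one critical point $x^*$.*

(ii) *For some valid answers, $\|\hat x-x^*\|\ge(1-\eta)\big(\frac{\kappa-1}{\kappa+1}\big)^{n+1/2}\|x^*\|>0$.*

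*Proof.* Take $H_0$ and $b$ as in the proof of Theorem 4(ii), with $r=1$. Answer every Hessian request with $H_0$. What remains is a scheme in the sense of Section 3.1. Proposition 2 provides a quadratic energy $V_H$, with Hessian $H=UH_0U^{\mathsf T}$, and exact answers for which the bound of Theorem 4(ii) holds. Let $x_1,\dots,x_q$ be the distinct points at which the Hessian was requested in this run.

Since $H_0$ commutes with coordinate reflections, $H$ is conjugate to $H_0$ by a matrix in $SO(d)$. So there is a smooth path $A(\sigma)$ of orthogonal conjugates of $H_0$ with $A=H_0$ for $\sigma\le-1$ and $A=H$ for $\sigma\ge0$. For $0<s\le1$ and $\varrho>0$, define $\phi(0)=0$ and

$$
\phi(h)=\tfrac12h^{\mathsf T}\Big[A\big(s\log(\|h\|/\varrho)\big)-H\Big]h,\qquad V(x)=V_H(x)+\sum_{i=1}^q\phi(x-x_i).
$$

The function $\phi$ is smooth. It is quadratic near $0$ and vanishes for $\|h\|\ge\varrho$. Differentiation gives

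$$
\phi=O(\varrho^2),\qquad\nabla\phi=O(\varrho),\qquad\nabla^2\phi=A-H+O(s),
$$

with constants independent of $h$, $s$ and $\varrho$. Fix $s$ so that the last error term has norm at most $\eta$. Take $\varrho$ so small that the balls of radius $\varrho$ about the $x_i$ are disjoint, and contain the origin only if it is their center. Then $V(0)$ and $\nabla V(0)$ are unchanged, and $\nabla^2V(x_i)=H_0$.

*Part (i).* Each Hessian of $V$ is within $\eta$ of an orthogonal conjugate of $H_0$. This gives the index and the eigenvalue bounds. By Hadamard's global inverse theorem, $\nabla V$ is a diffeomorphism of $\mathbb R^d$ whose inverse has Lipschitz constant at most $(1-\eta)^{-1}$. So the critical point is unique and lies within $O(\varrho)$ of $H^{-1}b$.

*Part (ii).* Each of the finitely many objectives changes uniformly by $O(\varrho^2)$. For small $\varrho$, all answers are therefore within their tolerances for $V$, and the output is the same $\hat x$. Since $x^*\to H^{-1}b$ as $\varrho\to0$, the bound holds for small $\varrho$. $\square$

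## 6. Examples

### 6.1. A symmetric spectrum

For $E_\kappa=[-\kappa,-1]\cup[1,\kappa]$, formula (15) gives

$$
\rho(E_\kappa)=\sqrt{\frac{\kappa-1}{\kappa+1}} .
$$

Chebyshev iteration for $H^2x=Hb$ attains this factor per force evaluation. When the index is unrestricted, an exact global minimization with $J$ terms is thus worth no more, in the worst-case rate, than $J$ force evaluations.

### 6.2. Stiff stable directions

Let $E=[-\kappa,-1]\cup[1,\kappa_+]$ with $\kappa_+\ge\kappa\ge2$. Theorems 3 and 4(iii) give

$$
\frac{\kappa-1}{\kappa+1}\le\rho(E)^2\le\frac{\kappa}{\kappa+1},
$$

however large $\kappa_+$ is. Exact minimization removes the stiffness on the wider side of the spectrum, and the narrower side then determines the rate.

### 6.3. An index-1 saddle found with one term

Let $H$ have index 1, and suppose that $b^{\mathsf T}x^*=x^{*\mathsf T}Hx^*<0$. Then $H$ is positive definite on $b^\perp$, which is the $H$-orthogonal complement of $x^*$. The minimizer of $V$ on the hyperplane $b^{\mathsf T}y=1$ is $y=x^*/(b^{\mathsf T}x^*)$, and

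$$
x^*=\frac{y}{2\,(V(y)+1)} .
$$

A single energy term, minimized over a large enough ball in this hyperplane, thus finds the saddle for an open set of energies, with no rotation step. Theorem 4(i) shows that for $d\ge5$ no one-term objective succeeds on the whole index-1 class.

## 7. Concluding remarks

For quadratic energies in dimension $d\ge3m+2$, the IMF uses the least possible number of terms to find an index-$m$ saddle. When the index is unrestricted, nonconvex objectives, coupled copies of the system and adaptivity do not improve the convergence factor of accelerated proximal steps.

Linearity in the energy is essential. Minimizing $\|\nabla V\|^2$ solves (5) at once, although that objective does not distinguish between indices. Our bounds also start from no knowledge of the eigenvectors, so they apply to a warm-started iteration only if the cost of the warm start is counted. They place no limit on the order of convergence at cost $m+1$ or more.

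Two questions remain open here. The first is the exact threshold when $d<3m+2$. The second is whether randomized schemes obey the same bounds, since the rotation in (9) is chosen after the objective has been seen.

## References

1. R. W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, *Linear Algebra Appl.* 146 (1991), 79–91.
2. T. A. Driscoll, K.-C. Toh and L. N. Trefethen, From potential theory to matrix iterations in six steps, *SIAM Rev.* 40 (1998), 547–578.
3. Q. Du and B. Shi, A second-order method for locating critical points of prescribed index on energy landscapes, arXiv:2609.11038, 2026.
4. W. E and X. Zhou, The gentlest ascent dynamics, *Nonlinearity* 24 (2011), 1831–1842.
5. W. Gao, J. Leng and X. Zhou, An iterative minimization formulation for saddle point search, *SIAM J. Numer. Anal.* 53 (2015), 1786–1805; arXiv:1406.1991.
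6. W. Gao, J. Leng and X. Zhou, Iterative minimization algorithm for efficient calculations of transition states, *J. Comput. Phys.* 309 (2016), 69–87.
7. S. Gu, H. Zhang, X. Zhang and X. Zhou, Iterative proximal-minimization for computing saddle points with fixed index, arXiv:2501.14840, 2025.
8. S. Güttel, Rational Krylov approximation of matrix functions: numerical methods and optimal pole selection, *GAMM-Mitt.* 36 (2013), 8–31.
9. G. Henkelman and H. Jónsson, A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives, *J. Chem. Phys.* 111 (1999), 7010–7022.
10. U. Jang and E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.
11. A. Levitt and C. Ortner, Convergence and cycling in walker-type saddle search algorithms, *SIAM J. Numer. Anal.* 55 (2017), 2204–2227.
12. J. J. Moré and D. C. Sorensen, Computing a trust region step, *SIAM J. Sci. Stat. Comput.* 4 (1983), 553–572.
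13. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992), 153–175.
14. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
15. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
16. A. Ruhe, Rational Krylov sequence methods for eigenvalue computation, *Linear Algebra Appl.* 58 (1984), 391–405.
17. B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems* 29, 2016.
18. J. Yin, L. Zhang and P. Zhang, High-index optimization-based shrinking dimer method for finding high-index saddle points, *SIAM J. Sci. Comput.* 41 (2019), A3576–A3595.
19. J. Zhang, M. Hong and S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, *Math. Program.* 194 (2022), 901–935.
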